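# Nonlinear Independent Component Analysis Is Identifiable under Group-Wise Stationary Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider observations $X=f(S+H)$, where $f$ is an unknown nonlinear mixing function, $S$ consists of $d$ independent non-stationary sources and $H$ is a hidden group-wise stationary confounder of unknown distribution. We prove that $f$ is identifiable up to permutation, rescaling and shift of the latent coordinates. The mixing function may be any homeomorphism, and each source only needs to contain a Gaussian part whose variance changes. For every light-tailed confounder, including every sum of a Gaussian and a bounded vector, $d+1$ segments with generic variances suffice, and this number cannot be lowered. For an arbitrary confounder, even one without moments, identifiability holds once the variances range over a sufficiently rich set. The first result follows from a rigidity theorem: a homeomorphism that maps $d+1$ such latent distributions to Gaussian convolutions is affine. As a consequence, nonparametric causal models with feedback and hidden confounding are identifiable from unknown changes in noise variance.

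## 1. Introduction

Independent component analysis (ICA) seeks to recover independent sources from an observed mixture. Under nonlinear mixing, independence alone does not determine the sources (Hyvärinen and Pajunen, 1999). Non-stationarity can restore identifiability, because the log-density ratio between two segments of the data is then a sum of functions of single sources (Hyvärinen and Morioka, 2016).

In applications, the sources are often rendered dependent by hidden common influences. Pfister et al. (2019) addressed this for linear mixing with their method coroICA. They observed that a confounder which is stationary within groups cancels from differences of covariance matrices, whatever its distribution. Here, we ask whether this robustness is tied to linearity. We consider the model

$$X^e=f(S^e+H^e),\tag{1}$$

where $e$ indexes segments. For linear $f$, this is the coroICA model with the confounder written in source coordinates.

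Neither existing argument applies to (1). After a nonlinear map, the confounder does not cancel from covariance differences. It also does not cancel from density ratios, since it acts by convolution. We show that $f$ is nevertheless identifiable, with the same ambiguity as in the linear case.

### 1.1 Relation to Existing Work

We compare our results with nonlinear ICA in Section 1.1.1, with models for dependent latent variables in Section 1.1.2 and with identification by changing variances in Section 1.1.3.

#### 1.1.1 Nonlinear and Noisy ICA

Hyvärinen and Morioka (2016) use $d+1$ segments to identify the sufficient statistics of independent exponential-family sources up to a linear map. Hyvärinen et al. (2019) identify general independent sources up to coordinatewise maps from $2d+1$ segments. Virolainen (2026) reduces this ambiguity to permutations and signs for a particular exponential family.

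Khemakhem et al. (2020a) and Hälvä et al. (2021) allow noise that is added after the mixing, while the latent components remain independent. Manring and Huang (2026) contrast analytic mixing functions with non-smooth source densities. In our setting it is the densities that are analytic, and the mixing function is only continuous.

#### 1.1.2 Dependent Latent Variables

Khemakhem et al. (2020b) allow dependence through a fixed multiplicative factor in the density, which cancels from density ratios. Xu et al. (2026) study dependent components under linear mixing. Ng et al. (2026) treat latent causal models under nonparametric mixing and impose variability conditions on derivatives of the log-densities.

Two results are closest to our rigidity theorem. Buchholz et al. (2023) prove linear identifiability under general mixing for exactly Gaussian latent variables and one single-node intervention per coordinate. Kivva et al. (2022) prove affine identifiability for finite Gaussian mixtures, without segments but with piecewise affine mixing. Our theorem allows general mixing and nonparametric Gaussian mixtures together. It concerns generic variances and thus does not contain either result.

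#### 1.1.3 Identification by Changing Variances

Changes in variance identify linear simultaneous equations with common shocks (Rigobon, 2003) and linear cyclic causal models with hidden confounders (Rothenhäusler et al., 2015). Zou et al. (2026) treat linear and partially linear acyclic models. Kolesár and Plagborg-Møller (2025) show that the linear procedures can fail under nonlinearity.

Nonparametric results with dependent latent noise are available when an observed continuous variable shifts the latent location in a specified way (Matzkin, 2008; Berry and Haile, 2018; Saengkyongam et al., 2024). We need neither location shifts nor knowledge of the size of the changes.

### 1.2 Our Contribution

To our knowledge, the following are the first identifiability results for (1) in which both the mixing function and the confounder are nonparametric.

- We prove that $d+1$ segments identify $f$ under every light-tailed confounder (Theorem 1), and that $d$ segments do not suffice (Proposition 3).
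- We prove a rigidity theorem that reduces nonlinear identifiability for Gaussian convolutions to the linear problem (Theorem 2).
- We prove identifiability without any condition on the confounder's distribution when the variances vary richly (Theorem 4).
- We deduce that the mechanisms of nonparametric cyclic causal models are identifiable under hidden confounding (Corollary 6).

## 2. Methodology

Let $d\ge2$ and let the observation space $\mathcal X$ be a subset of a Euclidean space. A *mixing function* is a homeomorphism $f:\mathbb R^d\to\mathcal X$. For each segment $e\in\mathcal E$, the random vectors $S^e,H^e\in\mathbb R^d$ are independent, $S^e$ has independent components, and $X^e$ is given by (1). We only use the distribution of each $X^e$, so dependence over time is unrestricted. As in coroICA, knowing $f$ yields the confounded sources $Z^e=S^e+H^e$.

**Assumption 1 (group-wise stationary confounding).** *The segments are partitioned into a known collection $\mathcal G$ of groups, and the distribution of $H^e$ depends only on the group of $e$.*

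Throughout, $N$ denotes a standard Gaussian vector that is independent of all other summands.

**Assumption 2 (variance signal).** *For every segment, $S^e=\operatorname{diag}(t_e)^{1/2}N+U^e$, where $t_e\in(0,\infty)^d$ and $U^e$ has independent components.*

The variances $t_e$ are unknown and may be arbitrarily small. The distribution of $U^e$ is unknown as well and may change with $e$.

We call a random vector *light-tailed* if it is distributed as $G+B$, where $G$ is centered Gaussian with arbitrary, possibly singular covariance, $B$ is independent of $G$, and $\mathbb E\exp(\kappa|B|^2)<\infty$ for all $\kappa$. Every bounded vector is light-tailed, and so is every independent sum of light-tailed vectors.

**Assumption 3 (tails).** *All $U^e$ and $H^e$ are light-tailed.*

A *competitor* is a second model $(\tilde f,\tilde S^e,\tilde H^e)$ of the form (1), with the same observation space, segments and groups, that yields the same distribution of every $X^e$. We never impose Assumption 3 on a competitor.

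### 2.1 Motivating Examples

The first example shows that a very simple confounder already destroys the additive structure of log-density ratios. The second shows why some restriction on the competitor and on the variances is needed.

**Example 1 (a hidden switch).** Let $d=2$ and $U^e=0$, and let $H^e=\pm(1,1)$ with equal probability. With $\lambda_j=1/t_{ej}$, the log-density of $Z^e$ is, up to a constant,
$$-\tfrac12(\lambda_1x_1^2+\lambda_2x_2^2)+\log\cosh(\lambda_1x_1+\lambda_2x_2).$$
Its mixed derivative changes with the segment, although the confounder does not. Log-density ratios are therefore neither additive nor quadratic.

**Example 2 (no confounding).** Let $H^e=U^e=0$. Every coordinatewise homeomorphism preserves independence, so Assumption 2 cannot be dropped for the competitor. If $t_{e1}=t_{e2}$ for all $e$, then rotating $(x_1,x_2)$ by an angle that depends on $x_1^2+x_2^2$ preserves all distributions. Hence some variances must be excluded.

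### 2.2 Identifiability

We say that $\tilde f$ is *equivalent* to $f$ if $\tilde f^{-1}(f(x))=\Gamma x+c$, where $\Gamma$ is the product of a permutation matrix and an invertible diagonal matrix.

**Theorem 1 (identifiability of the mixing function).** *Let $\mathcal E$ be finite with $|\mathcal E|\ge d+1$ and $|\mathcal E|\ge|\mathcal G|+2$. Fix any distributions of $U^e$ and $H^e$ that satisfy Assumptions 1–3. Then, for Lebesgue-almost all variances $(t_e)_{e\in\mathcal E}$, the following holds. For every mixing function $f$ and every competitor satisfying Assumptions 1 and 2, $\tilde f$ is equivalent to $f$.*

**Proof.** A proof is given in Supplement B. ∎

Only the true variances are required to be generic. The confounder may be discrete, symmetric or supported on a curve, and the competitor's variances are unrestricted. The $d+1$ segments may be spread over as many as $d-1$ groups, each with its own confounder.

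The main step uses neither stationarity nor independence. We call a random vector *smoothed* if it is distributed as $\varepsilon N+W$ for some $\varepsilon>0$ and some random vector $W$.

**Theorem 2 (rigidity).** *Let $Y^0,\dots,Y^d$ be light-tailed and set $Z^e=\operatorname{diag}(t_e)^{1/2}N+Y^e$. For almost all $(t_0,\dots,t_d)$, every homeomorphism $\varphi$ of $\mathbb R^d$ for which $\varphi(Z^0),\dots,\varphi(Z^d)$ are all smoothed is affine.*

**Proof.** A proof is given in Supplement A. ∎

The idea is as follows. Smoothed densities extend to entire functions. The density ratios determine $\varphi^{-1}$ locally, so we can try to continue it into $\mathbb C^d$. We do so along Brownian paths, which avoid the zeros of the densities, and a martingale inequality shows that the continuation grows at most linearly. A second continuation, in the strength of the confounding, shows that different branches differ only by signs. Liouville's theorem then applies.

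The number of segments is optimal.

**Proposition 3 (fewer segments do not suffice).** *Consider segments $e=0,\dots,k$ with $1\le k\le d-1$, under Assumptions 2 and 3. If $t_1-t_0$ is sufficiently large in every coordinate, then some non-affine diffeomorphism of $\mathbb R^d$ preserves the distribution of every $Z^e$.*

**Proof.** A proof is given in Supplement B. ∎

We now remove the tail condition. Call $T\subseteq(0,\infty)^d$ *rich* if the only real-analytic function on $(0,\infty)^d$ that vanishes on $T$ is zero. Every set whose closure has positive measure is rich. In particular, an infinite sequence of independent draws from a density is almost surely rich.

**Theorem 4 (arbitrary confounding).** *Let $T$ be rich, let $f,\tilde f$ be mixing functions and let $H,\tilde H$ be arbitrary random vectors. Suppose that for every $t\in T$ there is $\tau(t)\in(0,\infty)^d$ with*
$$f\big(\operatorname{diag}(t)^{1/2}N+H\big)\overset{d}{=}\tilde f\big(\operatorname{diag}(\tau(t))^{1/2}N+\tilde H\big).$$
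*Then $\tilde f$ is equivalent to $f$.*

**Proof.** A proof is given in Supplement C. ∎

No regularity of $\tau$ is assumed. Any stationary non-Gaussian part of the sources can be absorbed into $H$.

**Remark 5 (sub-Gaussian confounding).** Theorem 2 extends to all sub-Gaussian $Y^e$ when the signal is strong. Let $\mathcal K$ be a compact set of variance arrays for which the matrix $(1/t_{ej}-1/t_{0j})_{e,j=1}^d$ is invertible. For all sufficiently large $r$, the conclusion holds for almost all $t\in r\mathcal K$ (see Supplement B).

## 3. Causal Perspective

Consider the structural causal model

$$X^e=F(X^e)+S^e+H^e.\tag{2}$$

Here $F:\mathbb R^d\to\mathbb R^d$ is continuous and $F_j$ does not depend on $x_j$. We assume that $\mathrm{Id}-F$ is a homeomorphism of $\mathbb R^d$, so that there is a unique equilibrium. The changes in $S^e$ are noise interventions of unknown strength that act on all variables at once.

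Let $L_{jk}\in[0,\infty]$ be the Lipschitz constant of $F_j$ in $x_k$, and draw an edge $k\to j$ if $L_{jk}>0$. We call the model *stable* if the product of these constants along every directed cycle is less than one. This is the nonlinear form of the cycle-product condition of Rothenhäusler et al. (2015), and it holds for every acyclic model.

**Corollary 6 (identifiability of the mechanisms).** *Suppose that two stable models of the form (2) yield the same distributions, and that their noise terms satisfy the conditions of Theorem 1 or of Theorem 4. Then $\tilde F-F$ is constant. In particular, the causal graph is identifiable.*

**Proof.** Apply the relevant theorem to $f=(\mathrm{Id}-F)^{-1}$. This gives a permutation $\pi$ and constants $a_j\neq0$ and $c_j$ with
$$x_j-\tilde F_j(x)=a_j\big(x_{\pi(j)}-F_{\pi(j)}(x)\big)+c_j .$$
Suppose that $\pi(j)\ne j$. Varying $x_j$ alone gives $L_{\pi(j),j}=1/|a_j|$, and varying $x_{\pi(j)}$ alone gives $\tilde L_{j,\pi(j)}=|a_j|$. A nontrivial cycle of $\pi$ thus yields a directed cycle in each model, and the two products are reciprocal. This contradicts stability. Hence $\pi$ is the identity, and varying $x_j$ gives $a_j=1$. ∎

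## 4. Conclusion

We have shown that non-stationary sources can be separated from stationary confounding under arbitrary invertible continuous mixing. For light-tailed confounders, the price of nonlinearity is that $d+1$ segments are needed instead of three.

Our results concern the population case and rely on an exactly Gaussian part in the sources. They do not give rates of estimation. We also leave open whether finitely many segments suffice for heavy-tailed confounders.

---

# Supplementary Material

The supplement has three parts: the proof of Theorem 2 (A), its consequences and the lower bound (B), and the proof of Theorem 4 (C).

We write $x^{\circ2}=(x_1^2,\dots,x_d^2)$, $\mathbf 1$ for the vector of ones and $\mathbf 1_j$ for the $j$-th unit vector. Transposes and dot products involve no complex conjugation. The constants $C$ and $c$ may change from line to line.

## A. Rigidity Proof

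The use of Brownian motion to study values of holomorphic functions goes back to Davis (1975) and Carne (1986). Lemma 7 is a standard inequality in the spirit of Burkholder et al. (1971). We use the following known facts.

- **Lenglart's inequality** (Revuz and Yor, 1999, Proposition IV.4.7). Let $V\ge0$ be continuous and adapted, and let $A$ be continuous, adapted and increasing, with $V_0=A_0=0$. If $\mathbb EV_T\le\mathbb EA_T$ for all bounded stopping times $T$, then $\mathbb E\sup V^{1/2}\le3\,\mathbb EA_\infty^{1/2}$.
- **The Burkholder–Davis–Gundy inequality** (ibid., Theorem IV.4.1). For continuous local martingales $M$ starting at zero, $\mathbb E\sup|M|^{1/2}$ and $\mathbb E\langle M\rangle_\infty^{1/4}$ are comparable up to universal constants.
- **Polar sets.** A closed subset of $\mathbb C$ that planar Brownian motion almost surely never hits is polar. Such a set has measure zero and is removable for locally bounded holomorphic functions (see Ransford, 1995).
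- **Analytic sets** (Chirka, 1989). An irreducible component of an analytic set is closed and has pure dimension. A proper analytic subset of an irreducible curve is countable.

### A.1 Notation and Generic Variances

Write $Y^e=G^e+B^e$ with $G^e\sim\mathcal N(0,\Sigma_e)$, and set $\lambda_{ej}=1/t_{ej}$. After subtracting a common vector we may assume $\mathbb EY^0=0$. For $\sigma\in\mathbb C$ and $x\in\mathbb C^d$, define
$$\Lambda_e(\sigma)=(\operatorname{diag}(t_e)+\sigma^2\Sigma_e)^{-1},\qquad P_e(\sigma,x)=\mathbb E\exp\big(-\tfrac12(x-\sigma B^e)^\top\Lambda_e(\sigma)(x-\sigma B^e)\big).$$
For real $\sigma$, the function $P_e(\sigma,\cdot)$ is proportional to the density of $\operatorname{diag}(t_e)^{1/2}N+\sigma Y^e$. Thus $\sigma$ is a confounding strength, and $\sigma=1$ is the actual model.

We factor $P_e=\exp(-Q_e)M_e$, where
$$Q_e=\tfrac12x^\top\Lambda_ex,\qquad M_e=\mathbb E\exp\big(\sigma x^\top\Lambda_eB^e-\tfrac12\sigma^2B^{e\top}\Lambda_eB^e\big).$$
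These functions are holomorphic in $(t,\sigma,x)$ wherever the inverses exist. For $\sigma$ in a compact set free of poles, the tail condition gives, for every $\varepsilon>0$,

$$\log|M_e(\sigma,x)|\le\varepsilon|x|^2+C_\varepsilon.\tag{3}$$

Making the dependence on $t$ explicit, we also have

$$P_e(t;\sigma,x)=P_e(t/\sigma^2;1,x/\sigma).\tag{4}$$

For a tuple $P=(P_0,\dots,P_d)$ of entire functions, let $\Psi=(P_1/P_0,\dots,P_d/P_0)$. A point $x$ is *regular* if no $P_e(x)$ vanishes and $D\Psi(x)$ is invertible. A holomorphic map $h$ on a connected open subset of $\mathbb C^d$ *links* a tuple $q$ to $P$ if

$$q_e=\pm(P_e\circ h)\det Dh\quad\text{for all }e,\text{ with a common sign}.\tag{5}$$

A *local symmetry* of $P$ is a map that links $P$ to itself. It preserves $\Psi$ and maps regular points to regular points.

We impose four conditions on $t$.

- **(G1)** The matrix $K=(\lambda_{ej}-\lambda_{0j})_{e,j=1}^d$ is invertible.
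- **(G2)** The forms $Q_e(1,\cdot)-Q_0(1,\cdot)$, $e=1,\dots,d$, have no common zero in $\mathbb C^d\setminus\{0\}$.
- **(G3)** The regular points of $P(1,\cdot)$ are dense in $\mathbb R^d$ and in $\mathbb C^d$.
- **(G4)** For every multi-index $\alpha\ne0$ for which the moments $\mu_{e\alpha}=\mathbb E(Y^e)^\alpha$ are not all zero, the vector $(\mu_{e\alpha}\lambda_e^\alpha)_{e=0}^d$ is not in the span of the vectors $(\lambda_{ej})_{e=0}^d$, $j=1,\dots,d$.

Each condition holds for almost all $t$. This is clear for (G1).

For (G2), the resultant of the forms $Q_e-Q_0$ is a rational function of $(t,\sigma)$ that vanishes exactly when they have a common nontrivial zero. Under (G1) it is nonzero at $\sigma=0$, and hence for small $\sigma>0$. By the scaling in (4), it does not vanish identically in $t$ at $\sigma=1$.

For (G3), the point $\mathbf 1$ is regular at $\sigma=0$ under (G1), and hence for small $\sigma>0$. By (4), $\det D\Psi$ at $\sigma=1$ is a nonzero real-analytic function of $(t,x)$. For almost all $t$ it is therefore a nonzero function of $x$.

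For (G4), it suffices that the determinant with rows $(\mu_{e\alpha}\lambda_e^\alpha,\lambda_e)$ is a nonzero polynomial in $\lambda$. If $|\alpha|\ge2$, expand along the first column. The $e$-th term has degree $|\alpha|$ in $\lambda_e$ and degree one in every other row, so the terms cannot cancel. If $\alpha=\mathbf 1_j$, then $\mu_{0\alpha}=0$ and $\mu_{e'\alpha}\neq0$ for some $e'$. Set $\lambda_0=\lambda_{e'}=\mathbf 1_j$ and let the remaining $\lambda_e$ be the other unit vectors. The determinant is then $\pm\mu_{e'\alpha}$.

### A.2 Continuation along Brownian Paths

A continuous complex local martingale is *conformal* if its real and imaginary parts are orthogonal and have the same quadratic variation. Locally holomorphic functions of planar Brownian motion have this property.

**Lemma 7.** *There is a universal constant $c_*$ such that every conformal local martingale $L$ with $L_0=0$ satisfies $\mathbb E\sup|L|^{1/2}\le c_*\,\mathbb E(\sup\operatorname{Re}L)^{1/2}$.*

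**Proof.** Let $A$ be the running maximum of $\operatorname{Re}L$, and let $V=A-\operatorname{Re}L\ge0$. Localization and Fatou's lemma give $\mathbb EV_T\le\mathbb EA_T$ for bounded stopping times $T$. Since $|\operatorname{Re}L|\le\max(A,V)$, Lenglart's inequality yields $\mathbb E\sup|\operatorname{Re}L|^{1/2}\le4\,\mathbb EA_\infty^{1/2}$. The Burkholder–Davis–Gundy inequality transfers this bound to $\operatorname{Im}L$. ∎

**Lemma 8.** *Let $O'\subseteq\mathbb C$ be open. For $e=0,\dots,d$, let $a_e$ be holomorphic on $O'$, and let $P_e=\exp(-Q_e)M_e$ with $Q_e,M_e$ holomorphic on $O'\times\mathbb C^d$. Assume that (3) and the bound $|x|^2\le c_0\max_e|Q_e-Q_0|$ hold uniformly on $O'\times\mathbb C^d$. Call a solution $(\zeta,x)$ of*

$$P_e(\zeta,x)\,a_0(\zeta)=P_0(\zeta,x)\,a_e(\zeta),\qquad e=1,\dots,d,\tag{6}$$

*good if $a_0(\zeta)\ne0$ and $x$ is regular for $P(\zeta,\cdot)$. Fix a good solution $(\zeta_*,x_*)$. Let $\beta$ be a planar Brownian motion started at $\zeta_*$, and let $T$ be its exit time from a bounded domain $O\ni\zeta_*$ with $\overline O\subset O'$.*

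*Then, almost surely, there is a continuous path $(\beta_s,x_s)_{0\le s\le T}$ of good solutions starting at $(\zeta_*,x_*)$, and*
$$\mathbb E\sup_{s\le T}|x_s|\le C\Big(1+\max_e\sup_O\log^+|a_e|\Big)^{1/2},$$
*where $C$ does not depend on $O$.*

**Proof.** Near a good solution, the solution set of (6) is the graph of a holomorphic function of $\zeta$. Hence its irreducible component $\mathcal C$ through $(\zeta_*,x_*)$ is a closed analytic curve in $O'\times\mathbb C^d$. The points of $\mathcal C$ that are not good form a proper analytic subset, which is countable. Almost surely, $\beta$ avoids their first coordinates at all positive times.

Lift $\beta$ to the good part of $\mathcal C$ for as long as possible. The lift is unique and adapted. Suppose that it ends at a time $s_0\le T$. If $x_s$ had a finite cluster point $x'$ as $s\uparrow s_0$, then $(\beta_{s_0},x')$ would be a good point of $\mathcal C$ and the lift would continue. So the lift can only end if $|x_s|\to\infty$.

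For $n>|x_*|$, stop at $T_n=T\wedge\inf\{s:|x_s|=n\}$ and put $\xi_n=\sup_{s\le T_n}|x_s|\le n$. Along the lift, none of the functions $M_e$ and $a_e$ vanishes. Let $L[M_e]$ and $L[a_e]$ be the increments of their continuous logarithms. These are conformal local martingales starting at zero. By (6), the increment of $Q_e-Q_0$ along the lift equals
$$L[M_e]-L[M_0]-L[a_e]+L[a_0].$$
The lower bound on $\max_e|Q_e-Q_0|$ therefore gives
$$\xi_n\le C+(2c_0)^{1/2}\sum_{e=0}^d\Big(\sup_{s\le T_n}|L[M_e]_s|^{1/2}+\sup_{s\le T_n}|L[a_e]_s|^{1/2}\Big).$$

Write $A=\max_e\sup_O\log^+|a_e|$. Then $\operatorname{Re}L[a_e]\le A+C$, and (3) gives $\operatorname{Re}L[M_e]\le\varepsilon\xi_n^2+C'_\varepsilon$. Lemma 7 yields
$$\mathbb E\xi_n\le(2c_0)^{1/2}(d+1)c_*\sqrt\varepsilon\;\mathbb E\xi_n+C''_\varepsilon(1+A)^{1/2}.$$
Choose $\varepsilon$ so that the coefficient of $\mathbb E\xi_n$ on the right is at most $1/2$. This bounds $\mathbb E\xi_n$ uniformly in $n$. If the lift ends by time $T$, then $\xi_n=n$ for all $n$, so this event has probability zero. Monotone convergence completes the proof. ∎

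In both applications below, the $a_e$ are restrictions of holomorphic functions of further variables. Along a path of good solutions, the implicit function theorem continues the solution in those variables too. Holomorphic identities such as (5) persist under this continuation.

### A.3 Local Symmetries

**Lemma 9.** *For almost all $t$, every local symmetry of $P(1,\cdot)$ has the form $x\mapsto\Theta x$, where $\Theta$ is diagonal with entries $\pm1$.*

**Proof.** We proceed in three steps.

*Step 1: symmetries persist when $\sigma$ varies.* Consider all triples $(t,x,x')$ such that $t$ is real, $x$ and $x'$ are regular for $P(t;1,\cdot)$, and $\Psi(x)=\Psi(x')$. Each triple has a complex neighborhood in which the last equation defines $x'$ as a holomorphic function of $(t,x)$. Countably many of these neighborhoods cover all triples. Denote the corresponding functions by $\phi_n:\mathcal T_n\times V_n\to\mathbb C^d$, where $\mathcal T_n$ is a ball with real center and $V_n$ is a ball.

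For each $n$ and each sign in (5), consider the set of $t\in\mathcal T_n$ for which $\phi_n(t,\cdot)$ is a local symmetry with that sign. It is the common zero set of a family of holomorphic functions. Hence it is either all of $\mathcal T_n$ or its real points form a null set. We exclude all these null sets and assume (G1)–(G4).

Now let $\phi$ be a local symmetry. Choose a regular point $x_*$ in its domain such that
$$2\rho:=\min_j|\operatorname{Re}x_{*j}^2|>0.$$
Near $x_*$ we have $\phi=\phi_n(t,\cdot)$ for some $n$. By the exclusion above, $\phi_n(t',\cdot)$ is a local symmetry for all $t'\in\mathcal T_n$. By (4),
$$\phi_\sigma(x)=\sigma\,\phi_n(t/\sigma^2,x/\sigma)$$
is a holomorphic family of local symmetries of $P(\sigma,\cdot)$, defined for $(\sigma,x)$ near $(1,x_*)$.

*Step 2: continuation to $\sigma=0$.* Only finitely many $\sigma$ are poles of some $\Lambda_e$ or zeros of the resultant. By (G1) and (G2), neither $0$ nor $1$ is among them. Choose bounded domains $O$ and $O'$ with $0,1\in O$ and $\overline O\subset O'$, such that $\overline{O'}$ avoids these points. Lemma 8 applies with $\zeta=\sigma$, with $a_e(\sigma)=P_e(\sigma,x_*)$ and with the initial solution $(1,\phi(x_*))$. It gives $\mathbb E\sup|x_s|\le C$.

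Brownian motion reaches the circle $|\sigma|=\delta$ before leaving $O$ with probability at least $c/\log(1/\delta)$. By Markov's inequality, some path reaches this circle while $|x_s|\le m:=C'\log(1/\delta)$. Continue the family $\phi_\sigma$ along this path. We obtain a germ at $(\sigma_1,x_*)$ with
$$|\sigma_1|=\delta,\qquad|\phi_{\sigma_1}(x_*)|\le m.$$

The function $P_e(\sigma,x)\exp(\frac12\lambda_e\cdot x^{\circ2})$ is a holomorphic function of the pair $(\sigma,\sigma x)$, and it equals one when this pair is zero. Since $\delta m\to0$ as $\delta\to0$, we can write, coordinatewise,
$$\Psi(\sigma,x)=\exp\big(-\tfrac12K(x^{\circ2}+\eta(\sigma,x))\big)\qquad\text{for }|\sigma|\le2\delta,\ |x|\le2m.$$
Here $\eta$ is holomorphic, $\eta(0,\cdot)=0$, and both $\eta$ and $D_x\eta$ are $O(\delta m)$. Since the germ preserves $\Psi$, it satisfies

$$\phi_\sigma(x)^{\circ2}=x^{\circ2}+i\kappa+\eta(\sigma,x)-\eta(\sigma,\phi_\sigma(x))\tag{7}$$

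for a constant vector $\kappa\in4\pi K^{-1}\mathbb Z^d$. Note that $\kappa$ is real.

Consider the polydisc $\{w:|w_j-x_{*j}^2-i\kappa_j|\le\rho\text{ for all }j\}$. On it we have $|w_j|\ge\rho$, and for small $\delta$ it contains $\phi_{\sigma_1}(x_*)^{\circ2}$. Let $\sqrt w$ denote the coordinatewise square root through $\phi_{\sigma_1}(x_*)$. Its derivative is bounded independently of $\delta$, and $|\sqrt w|\le2m$ for small $\delta$. For small $\delta$, all $|\sigma|<2\delta$ and all $x$ near $x_*$, the map
$$w\mapsto x^{\circ2}+i\kappa+\eta(\sigma,x)-\eta(\sigma,\sqrt w)$$
is therefore a contraction of the polydisc. Its fixed point is holomorphic in $(\sigma,x)$ and, by (7), extends the germ to $\sigma=0$.

At $\sigma=0$ we get $\phi_0(x)^{\circ2}=x^{\circ2}+i\kappa$. Squaring the identity (5) for $e=0$ gives
$$\prod_j(x_j^2+i\kappa_j)=\exp(-i\lambda_0\cdot\kappa)\prod_jx_j^2.$$
Hence $\kappa=0$, and $\phi_0(x)=\Theta x$ for a sign matrix $\Theta$.

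*Step 3: the family is constant.* Put $\psi_\sigma=\Theta\phi_\sigma$ and $\gamma_e(x)=\exp(-\frac12\lambda_e\cdot x^{\circ2})$. For small real $\sigma$, the symmetry identity reads

$$\mathbb E\,\gamma_e\big(\psi_\sigma(x)-\sigma\Theta Y^e\big)\det D\psi_\sigma(x)=\mathbb E\,\gamma_e(x-\sigma Y^e).\tag{8}$$

We argue by induction on $k\ge1$. Assume that $\psi_\sigma=\mathrm{Id}+\sigma^kv+O(\sigma^{k+1})$, and that $\Theta Y^e$ and $Y^e$ have the same moments of order less than $k$ for all $e$. This is true for $k=1$. Comparing the coefficients of $\sigma^k$ in (8) gives
$$\operatorname{div}(\gamma_ev)=(-1)^k\sum_{|\alpha|=k}b_{e\alpha}\,\partial^\alpha\gamma_e,\qquad b_{e\alpha}=\frac{(1-\prod_j\Theta_{jj}^{\alpha_j})\,\mu_{e\alpha}}{\alpha!}.$$
Dividing by $\gamma_e$, we obtain

$$\operatorname{div}v-\sum_j\lambda_{ej}x_jv_j=\sum_{|\alpha|=k}b_{e\alpha}\lambda_e^\alpha x^\alpha+(\text{a polynomial of degree less than }k).\tag{9}$$

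By (G1), the matrix with rows $(1,\lambda_e)$ is invertible. Solving (9) shows that $\operatorname{div}v$ and all $x_jv_j$ are polynomials of degree at most $k$. Each $v_j$ is thus a Laurent polynomial of total degree at most $k-1$, so $\operatorname{div}v$ has degree at most $k-2$.

Comparing the coefficients of $x^\alpha$ in (9), for $|\alpha|=k$, now places $(b_{e\alpha}\lambda_e^\alpha)_e$ in the span of the vectors $(\lambda_{ej})_e$. By (G4), all $b_{e\alpha}$ vanish, so the moments of order $k$ agree. The entire right-hand side of (9) is then zero, and hence $v=0$. This completes the induction.

We conclude that $\phi_\sigma(x)=\Theta x$ near $(0,x_*)$. Continuing back along the path gives $\phi(x)=\Theta x$. ∎

### A.4 Proof of Theorem 2

Fix $t$ such that (G1)–(G4) and the conclusion of Lemma 9 hold. Write $P_e=P_e(1,\cdot)$, so that $Z^e$ has density $c_eP_e$ for some $c_e>0$. Let $h=\varphi^{-1}$, and let $c_eq_e$ be the density of $\varphi(Z^e)$. Since $\varphi(Z^e)$ is smoothed, $q_e$ is positive on $\mathbb R^d$ and extends to an entire function with
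$$\log|q_e(y)|\le C(1+|y|^2).$$

*Step 1: a single-valued function.* Density ratios are preserved by bijections, so
$$q_e/q_0=(P_e/P_0)\circ h$$
almost everywhere on $\mathbb R^d$, and by continuity everywhere. Near any real $y$ for which $h(y)$ is regular, the inverse function theorem shows that $h$ is real-analytic. The change-of-variables formula shows that its holomorphic extension links $q$ to $P$. By (G3), such points $y$ are dense in $\mathbb R^d$. Fix one of them and call it $y_*$.

Let $\Omega\subseteq\mathbb C^d$ be the open set of points near which some holomorphic map links $q$ to $P$. Suppose that $h_1$ and $h_2$ are two such maps near the same point. On a dense set $\det Dh_1\neq0$, and there $h_2\circ h_1^{-1}$ is a local symmetry. Lemma 9 gives $h_1^{\circ2}=h_2^{\circ2}$. Thus the coordinatewise squares of all linking maps define a single holomorphic map $\Phi:\Omega\to\mathbb C^d$.

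*Step 2: growth on complex lines.* Fix $b\in\mathbb C^d$ and define
$$D=\{\zeta\in\mathbb C:y_*+\zeta b\in\Omega\},\qquad u(\zeta)=\Big(\sum_j|\Phi_j(y_*+\zeta b)|\Big)^{1/2}.$$
Apply Lemma 8 with $O'=\mathbb C$, $O=\{|\zeta|<R\}$, $a_e(\zeta)=q_e(y_*+\zeta b)$ and the initial solution $(0,h(y_*))$. Its hypotheses follow from (3) and (G2).

The linking map continues along the path. So $\beta$ stays in $D$, we have $|x_s|=u(\beta_s)$, and
$$\mathbb E\sup_{s\le T}|x_s|\le C(1+R).$$
Since $R$ is arbitrary, $\mathbb C\setminus D$ is polar.

The bound also shows that the local martingale $x_{s\wedge T}$ is a uniformly integrable martingale. Let $\mathcal P$ be the Poisson integral of $u$ over the circle $|\zeta|=R$. Then $\mathcal P(0)=\mathbb E|x_T|\le C(1+R)$. On the event $\{T>1\}$, the Markov property gives
$$u(\beta_1)=\big|\mathbb E[x_T\mid\mathcal F_1]\big|\le\mathbb E[u(\beta_T)\mid\mathcal F_1]=\mathcal P(\beta_1).$$
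On this event, $\beta_1$ has a positive density throughout $O$. Hence $u\le\mathcal P$ on $D\cap O$, and Harnack's inequality gives $u\le3C(1+R)$ for $|\zeta|\le R/2$. It follows that $u(\zeta)\le C(1+|\zeta|)$ on $D$.

By removability and Liouville's theorem, $\zeta\mapsto\Phi(y_*+\zeta b)$ is a polynomial of degree at most two. This holds for every $b$, so $\Phi$ agrees on all of $\Omega$ with its second-order Taylor polynomial at $y_*$.

*Step 3: conclusion.* By density and continuity, each $h_j^2$ is a nonnegative polynomial of degree at most two on $\mathbb R^d$. Its zero set is therefore an affine subspace. This set is also the preimage of a hyperplane under a homeomorphism, so it separates $\mathbb R^d$. It must then be a hyperplane, and $h_j^2=\ell_j^2$ for an affine function $\ell_j$. The function $h_j$ takes both signs and has constant sign on each side of the hyperplane. Hence $h_j=\ell_j$ or $h_j=-\ell_j$, and $\varphi$ is affine. ∎

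## B. Consequences and Lower Bound

**Proof of Theorem 1.** Put $\varphi=\tilde f^{-1}\circ f$. Then $\varphi(Z^e)\overset d=\tilde S^e+\tilde H^e$, which is smoothed by Assumption 2. Applying Theorem 2 to $d+1$ of the segments, with $Y^e=U^e+H^e$, gives $\varphi(x)=\Gamma x+c$ with $\Gamma$ invertible.

The rest is the linear argument of Pfister et al. (2019). The sum $\tilde S^e+\tilde H^e$ has finite second moments, and so do its independent summands. Since $|\mathcal E|\ge|\mathcal G|+2$, there are two distinct pairs of segments $\{e_i,e_i'\}$, $i=1,2$, each contained in a group. By Assumption 1, the matrices
$$D_i=\operatorname{Cov}(Z^{e_i})-\operatorname{Cov}(Z^{e_i'})\qquad\text{and}\qquad\Gamma D_i\Gamma^\top$$
are diagonal.

The diagonals of $D_1$ and $D_2$ form a surjective affine function of $t$. So, for almost all $t$, the matrix $D_1$ is invertible and $D_2D_1^{-1}$ has distinct diagonal entries. The matrix
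$$\Gamma D_2D_1^{-1}\Gamma^{-1}=(\Gamma D_2\Gamma^\top)(\Gamma D_1\Gamma^\top)^{-1}$$
is diagonal. Therefore $\Gamma$ permutes the coordinate axes. ∎

**Proof of Proposition 3.** We use a measure-preserving flow, a familiar source of counterexamples in this field (see Buchholz et al., 2023). Let $p_e$ be the density of $Z^e$ and put $r_e=p_e/p_0$. By (3) and Jensen's inequality, $\log p_e=-Q_e(1,x)+o(|x|^2)$ on $\mathbb R^d$. Suppose that $\operatorname{diag}(t_1-t_0)+\Sigma_1-\Sigma_0$ is positive definite. Then $r_1(x)\to\infty$ as $|x|\to\infty$.

Among $r_1,\dots,r_k$, choose a maximal family whose gradients are linearly independent at some point. Add coordinate functions to obtain $d-1$ functions $u_1,\dots,u_{d-1}$ with the same property. Define a vector field $v$ by
$$v\cdot w=\det(\nabla u_1,\dots,\nabla u_{d-1},w).$$
It is divergence-free and not identically zero. By maximality and analyticity, $v\cdot\nabla r_e=0$ for all $e$.

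Choose $x_0$ with $v(x_0)\ne0$, and a smooth compactly supported function $\chi$ on $\mathbb R$ with $\chi(r_1(x_0))=1$. The field $V=\chi(r_1)v/p_0$ has compact support and satisfies $\operatorname{div}(p_eV)=0$ for all $e$. Its flow thus preserves every $p_e$. For small positive times, the flow moves $x_0$ and is the identity outside a compact set, so it is not affine. ∎

**Proof of Remark 5.** Rescale so that $t\in\mathcal K$, $\Sigma_e=0$ and $B^e=Y^e/\sqrt r$. Then $Q_e$ does not depend on $\sigma$, and we can take $O'=\{|\sigma|<2\}$ in Lemma 9. The proof of Lemma 8 uses (3) for a single $\varepsilon$. This $\varepsilon$ depends only on $d$ and $c_0$, so it can be chosen uniformly on $\mathcal K$.

For this $\varepsilon$, the bound (3) and the holomorphy of $M_e$ only require $\mathbb E\exp(\kappa|B^e|^2)<\infty$ for a single $\kappa=\kappa(\mathcal K)$. That holds for large $r$. Apart from the existence of moments, Supplement A uses no other tail property. ∎

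## C. Proof of Theorem 4

Let $\varphi=\tilde f^{-1}\circ f$. Write $p_t$ and $\tilde p_\tau$ for the latent densities of the two models, and $\nu_t$ for the image of $p_t$ under $\varphi$. Let $\Pi=\{t\in\mathbb C^d:\operatorname{Re}t_j>0\text{ for all }j\}$. Inequalities between vectors are meant coordinatewise.

We use two classical facts about products of half-planes (see Rudin, 1969). Their automorphisms are coordinatewise Möbius maps followed by a permutation. Moreover, by the Schwarz–Pick lemma, a holomorphic map from such a product to a half-plane does not increase distances, where the product carries the maximum of the hyperbolic distances.

*Step 1: the variance map extends.* For $\omega\in\mathbb R^d$, the function
$$\chi_\omega(t)=\int\exp(i\omega\cdot\varphi(x))\,p_t(x)\,dx$$
is holomorphic on $\Pi$ and bounded in modulus by $\prod_j(|t_j|/\operatorname{Re}t_j)^{1/2}$. Let $\hat\mu$ be the characteristic function of $\tilde H$. For $t\in T$ we have

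$$\chi_\omega(t)=\hat\mu(\omega)\exp\Big(-\tfrac12\sum_k\omega_k^2\tau_k(t)\Big).\tag{10}$$

Choose $\rho>0$ such that $\hat\mu(\omega)\ne0$ for $|\omega|\le\rho$. Put $E_{kn}=\chi_\omega/\hat\mu(\omega)$ at $\omega=\rho n^{-1/2}\mathbf 1_k$. Then $E_{kn}^n=E_{k1}$ on $T$, and by richness on $\Pi$. The order of any zero of $E_{k1}$ would be divisible by every $n$, so $E_{k1}$ has no zeros. It is positive on $T$, and hence real and positive on $(0,\infty)^d$.

Taking logarithms extends each $\tau_k$ to a holomorphic function on $\Pi$ that is real at real points. By richness, (10) holds on $\Pi$ for all $\omega$. The bound on $\chi_\omega$ gives

$$\operatorname{Re}\tau_k(t)\ge-C-C\sum_j\log\big(|t_j|/\operatorname{Re}t_j\big).\tag{11}$$

*Step 2: growth of $\tau$.* By (11), the function
$$G_k(t)=\tau_k(t)+C\Big(1+\sum_j\log t_j\Big)$$
has positive real part on $\Pi+\mathbf 1$ for a suitable $C$. For real $t,t'>\mathbf 1$, the Schwarz–Pick lemma gives

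$$\Big|\log\frac{G_k(t)}{G_k(t')}\Big|\le\max_j\Big|\log\frac{t_j-1}{t_j'-1}\Big|.\tag{12}$$

In particular, $\tau_k(t)\le C\max_jt_j$ for real $t\ge2\cdot\mathbf 1$.

By (11), we can fix $a>0$ such that $\tau_k(t)+a\ge1$ for all real $t$ and all $k$. We claim that

$$\prod_k(\tau_k(t)+a)\asymp\prod_jt_j\qquad\text{uniformly over real }t\ge\mathbf 1.\tag{13}$$

Put $m_t=\prod_k(\tau_k(t)+a)^{-1/2}$. By (10), the convolution $\nu_t*\mathcal N(0,a\,\mathrm{Id})$ has density $\tilde p_{\tau(t)+a\mathbf 1}$. This density is at most $m_t$ everywhere and at least $c\,m_t$ at the origin.

The upper bound shows that every unit cube has $\nu_t$-mass at most $Cm_t$. Consequently, for a fixed large cube $A$, the mass outside $A$ contributes at most $c\,m_t/2$ to the density at the origin. Thus $\nu_t(A)\asymp m_t$. On the other hand, $\varphi^{-1}(A)$ is compact with nonempty interior, so $\nu_t(A)\asymp\prod_jt_j^{-1/2}$. This proves (13). Together with the upper bound on $\tau_k$, it gives $\tau_k(r\mathbf 1)\asymp r$ as $r\to\infty$.

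*Step 3: $\tau$ is asymptotically a scaled permutation.* The functions $G_k(r\,\cdot)/r$ have positive real part and are bounded at $\mathbf 1$. By Montel's theorem, there is a sequence $r_n\to\infty$ such that
$$\tau(r_n\,\cdot)/r_n\to\tau^\infty$$
locally uniformly on $\Pi$. The limit has nonnegative real parts and satisfies $\tau^\infty(\mathbf 1)>0$, so it maps $\Pi$ into $\Pi$.

Let $T'$ be the open set of real $t$ with $\tau(t)>0$. On $T'$ we have $\nu_t=\tilde p_{\tau(t)}$. Since $p_t$ determines $t$, the map $\tau$ is injective on $T'$. By invariance of domain, $\tau(T')$ is open and hence rich.

We may therefore exchange the two models. This gives a holomorphic map $\theta$ with $\theta\circ\tau=\mathrm{Id}$ on $T'$ and, along a subsequence, a corresponding limit $\theta^\infty:\Pi\to\Pi$. Every real $t$ satisfies $r_nt\in T'$ for large $n$. Passing to the limit gives $\theta^\infty\circ\tau^\infty=\mathrm{Id}$ at real points, and hence on $\Pi$. Then $\tau^\infty$ is injective and has open image. On that image $\tau^\infty\circ\theta^\infty=\mathrm{Id}$, so this identity also holds on all of $\Pi$.

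Thus $\tau^\infty$ is an automorphism of $\Pi$ that preserves real points. Up to a permutation, its coordinates are $b_kt_k$ or $b_k/t_k$ with $b_k>0$. The bound $\tau_k^\infty(t)\le C\max_jt_j$ excludes the second form. After permuting and rescaling the competitor's coordinates, we may assume $\tau^\infty=\mathrm{Id}$.

Finally, we use the argument of Julia's lemma. Apply (12) with $t'=\mathbf 1+r_n(t-\mathbf 1)$ to obtain $G_k(t)\ge G_k(t')/r_n$. Letting $n\to\infty$ gives

$$G_k(t)\ge t_k-1\qquad\text{for real }t>\mathbf 1.\tag{14}$$

*Step 4: isolating one coordinate.* Since density ratios are preserved, there is a positive continuous function $J$, independent of $t$, such that

$$p_t=J\cdot(\tilde p_{\tau(t)}\circ\varphi)\qquad\text{for all }t\in T'.\tag{15}$$

Take $t=r\mathbf 1$ and let $r\to\infty$. By dominated convergence, the ratio of $p_t$ at any two fixed points tends to one, and the same holds for $\tilde p_{\tau(t)}$. Hence $J$ is constant, and $\varphi$ multiplies Lebesgue measure by a constant.

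Next take $t=(t_1,r,\dots,r)$ with $t_1\ge2$ fixed. For large $r$, Step 2 and (14) give $r/2\le\tau_k(t)\le Cr$ for all $k\ge2$. By (13), we get $\tau_1(t)+a\asymp t_1$, with constants that do not depend on $t_1$ or $r$. Fix $t_1$ so large that this forces $\tau_1(t)\ge1$. Then $t\in T'$, and along a sequence $r\to\infty$ we have $\tau_1(t)\to b\in[1,\infty)$.

Dividing (15) by its value at $x=0$ and passing to the limit yields
$$\mathbb E\exp\Big(-\frac{(x_1-H_1)^2}{2t_1}\Big)=c\;\mathbb E\exp\Big(-\frac{(\varphi_1(x)-\tilde H_1)^2}{2b}\Big)\qquad\text{for all }x\in\mathbb R^d.$$
The right-hand side is a nonconstant analytic function of $\varphi_1(x)$, and such a function has discrete level sets. By continuity, $\varphi_1$ is constant on every hyperplane on which $x_1$ is constant.

The same argument applies to each coordinate, so $\varphi$ acts coordinatewise. A coordinatewise homeomorphism that multiplies Lebesgue measure by a constant is affine. This completes the proof. ∎
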